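# Sharp sample thresholds for convex learning from heterogeneous sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning a structured linear model by convex programming from $J$ sources, each with its own Gaussian covariate distribution. Multi-task regression is the case of a block diagonal design. For a single source, the sample size at which recovery begins is known to be the statistical dimension of the descent cone. We determine the threshold for any number of sources, any covariances and any convex regularizer, to within $O(\sqrt{m_j\log J}+\log J)$ in each sample size $m_j$. Up to an error that is tight in general, the smallest total sample size equals the smallest statistical dimension over all mixtures of the source covariances, and a conic analogue of leverage scores attains it. For trace norm learning of many tasks that share an $r$-dimensional representation in $\mathbb R^d$, the threshold is $r(2-r/d)$ samples per task.

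## 1 Introduction

Convex regularization is a standard way to learn a high dimensional model from few samples. Formally, given covariates $X$, labels $y=X\theta$ and a convex function $f:\mathbb R^n\to\mathbb R$, one solves
$$\min_{\theta'} f(\theta')\quad\text{subject to}\quad X\theta'=y. \tag{1}$$
Let $C$ be the closure of the descent cone $\{x: f(\theta+sx)\le f(\theta)\text{ for some }s>0\}$. We say that recovery *succeeds* if
$$C\cap\ker X=\{0\}. \tag{2}$$
This implies that $\theta$ is the unique solution of (1), and the two conditions are equivalent for polyhedral $f$. When the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, success sets in sharply once the number of rows passes the statistical dimension of $\Sigma^{1/2}C$ [1].

Training data often come from several populations. Hospitals see different patients, sensors see different parts of a signal, and a multi-task sample concerns only one task. Suppose that source $j\in\{1,\dots,J\}$ contributes a block $X_j$ of $m_j$ rows with law $\mathcal N(0,\Sigma_j)$. All rows are independent, and the covariances may be singular. In the *multi-task model*, $\theta$ is a $d\times J$ matrix and $\Sigma_j$ is the projection onto its $j$th column, so $X$ is block diagonal.

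Which vectors $(m_1,\dots,m_J)$ suffice for recovery, and which of them has the smallest total? There are two simple ways to approach these questions. One can analyze each source alone, but this discards the structure that the sources share. One can also pretend that every row has the pooled covariance, but this gives wrong answers. In the multi-task model with no prior, it predicts that $dJ$ samples suffice even if one task receives a single sample.

We answer both questions for every convex $f$. Our observation is that the kernel of each block can be replaced by a circular cone around one Gaussian vector, with an aperture set by $m_j$. The replacement preserves convexity, so it can be made one source at a time. As a result, its accuracy for source $j$ does not depend on how much data the other sources hold.

### 1.1 Related work

The single source theory rests on Gordon's inequalities [3]. Sufficient sample sizes for general regularizers appear in [2], and the sharp transition in [1]. Our Lemma 1 restates this theory, using the duality argument of [4, 5] for the converse.

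Block diagonal designs arise in distributed compressed sensing. The region of sufficient sample sizes was introduced in [6], where it is bounded but not determined for $\ell_1$ decoding. Restricted isometry bounds [7, 8, 9] give sufficient conditions for sparse models, with coherence parameters and polylogarithmic factors.

The closest work is that of Monajemi and Donoho [10], who study programs that separate across blocks. They compute the finite size transition in one solvable case, where they find a $\sqrt{\log J}$ displacement, and treat other cases through an empirically tested ansatz. In contrast, our regularizers may couple the blocks arbitrarily.

A Gaussian min-max theorem for sums of independent blocks is proved in [11] and applied to the asymptotic error of multi-source regression. That comparison loses a factor $2^J$ in probability. Our bounds remain informative when $J$ is far larger than every $m_j$.

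For subspace embeddings, sizing the blocks of a sketch by an importance score appears in [12], and with block leverage scores in [13]. Theorem 2 extends this idea to convex cones and proves it optimal, including the leading constant. A precursor for separable $\ell_1$ problems is the formula for optimally weighted $\ell_1$ minimization in [14].

Trace norm regularization with few samples per task is analyzed in [15], with an error bound that does not vanish with the noise. Nonconvex methods recover a shared representation from $\widetilde O((d+J)r^2)$ samples [16], and recently from a number nearly linear in $r$ [17]. These are order-wise bounds. Theorem 3 gives the exact leading constant for the trace norm, with no dependence on the condition number.

## 2 Main results

Let $S_j=\Sigma_j^{1/2}$, and let $h=(h_1,\dots,h_J)$ consist of independent standard Gaussian vectors in $\mathbb R^n$. We assume that $C\ne\{0\}$. We also assume that no nonzero $x\in C$ has $S_jx=0$ for all $j$, since recovery is otherwise impossible. Given a failure probability $\eta\in(0,1)$, we write
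$$t=1+\sqrt{2\log(6J/\eta)}.$$

### 2.1 Statistical dimension, margin and conic leverage scores

**Statistical dimension:** For a closed convex cone $K$ with Euclidean projection $\Pi_K$, let $\delta(K)=\mathbb E\|\Pi_Kg\|^2$, where $g$ is standard Gaussian.

**Margin of an allocation:** For sample sizes $m=(m_1,\dots,m_J)$, define
$$M(h)=\sup_{x\in C\setminus\{0\}}\ \min_{j:\,S_jx\neq0}\left(\frac{\langle h_j,S_jx\rangle}{\|S_jx\|}-\sqrt{m_j}\right),\qquad \omega(m)=\mathbb E\,M(h).$$
For $J=1$, the margin $\omega$ is a Gaussian width minus $\sqrt{m_1}$. The inner minimum reflects the fact that a single source is enough to rule out a direction.

**Conic leverage scores:** For weights $w\in(0,\infty)^J$, let $\Sigma(w)=\sum_jw_j\Sigma_j$ and
$$C_w=\{(\sqrt{w_1}S_1x,\dots,\sqrt{w_J}S_Jx):x\in C\},\qquad \delta_j(w)=\mathbb E\|(\Pi_{C_w}h)_j\|^2.$$
By our assumption, the cone $C_w$ is closed. It is isometric to $\Sigma(w)^{1/2}C$, so
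$$\sum_j\delta_j(w)=\delta\big(\Sigma(w)^{1/2}C\big).$$
When $C$ is a subspace, the $\delta_j(w)$ are ordinary block leverage scores.

### 2.2 Sample complexity bounds

#### The region of sufficient sample sizes

Our first result says that the sign of the margin decides recovery.

**Theorem 1.** *If $\omega(m)\le-3t$, recovery succeeds with probability at least $1-\eta$. If $\omega(m)\ge3t$, it succeeds with probability at most $\eta$.*

The theorem also holds for the descent cone without closure, for which (2) is exactly uniqueness in (1).

Adding $s$ to every $\sqrt{m_j}$ lowers $\omega$ by $s$. Hence, if $m$ succeeds with probability greater than $\eta$, any sample sizes $m_j'\ge(\sqrt{m_j}+6t)^2$ succeed with probability at least $1-\eta$. This window depends on neither the dimension nor the other sample sizes.

#### The smallest total sample size

Let $N_*$ be the least value of $\sum_jm_j$ for which recovery succeeds with probability at least $1/2$. Let
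$$\delta_*=\inf_{w>0}\ \delta\big(\Sigma(w)^{1/2}C\big).$$

**Theorem 2.** *(a) For any $w>0$, recovery succeeds with probability at least $1-\eta$ if $m_j\ge(\sqrt{\delta_j(w)}+4t)^2$ for all $j$.*

*(b) For an absolute constant $c$,*
$$\big|\sqrt{N_*}-\sqrt{\delta_*}\big|\le c\sqrt{J\log(2nJ)}.$$

Thus $N_*=(1+o(1))\delta_*$ whenever $\delta_*\gg J\log(2nJ)$. In that regime the sources can match any i.i.d. Gaussian design whose covariance is a positive mixture of theirs, with no incoherence assumption. No allocation beats the best such design. To match the mixture $w$, the samples are divided according to the scores $\delta_j(w)$, which need not be proportional to $w_j$.

#### Multi-task learning

In the multi-task model only $d$ coordinates of each $h_j$ matter. We therefore regard $h$ as a $d\times J$ Gaussian matrix $H$ with columns $h_j$. Here every task has the same number $m$ of samples.

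**Corollary 1.** *Suppose that $C$ is invariant under a transitive group of permutations of the tasks, and let $W=8t\sqrt d+16t^2$. Recovery succeeds with probability at least $1-\eta$ if $m\ge\delta(C)/J+W$, and with probability at most $\eta$ if $m\le\delta(C)/J-W$.*

For such problems, block diagonal and dense designs have the same transition in $m/d$, up to $O(\sqrt{\log J/d})$. This is the order of the displacement found in [10].

Next, let $f$ be the trace norm. Let $\theta=U\Lambda V^T$ be a thin singular value decomposition of rank $r$, where $1\le r<d$. Denote the rows of $V$ by $v_j$, and set $\ell_j=\|v_j\|^2$ and $\ell=\max_j\ell_j$. The usual coherence is $\mu=J\ell/r$.

**Theorem 3.** *Let $m_0=r(2-r/d)$. Each of the following holds with probability at least $1-\eta$.*

*(a) If $\sqrt m\ge\sqrt{m_0}+2\sqrt{d\ell}+5t$, then $\theta$ is the unique solution of (1).*

*(b) If $\sqrt m\le\sqrt{m_0}-9t$, then $\theta$ is not a solution of (1).*

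In particular, $O(r+\mu rd/J+\log J)$ samples per task always suffice. When $J\gg\mu d$ and $r\gg\log J$, the threshold is $(1+o(1))\,r(2-r/d)$. A learner who knows the representation needs $r$ samples per task, so in this regime the trace norm pays a factor $2-r/d$.

#### Noisy labels

The same scores control the estimation error. Let $y_j=X_j\theta+e_j$, where the noise is arbitrary but independent of the covariates.

**Theorem 4.** *Fix $w>0$ and $\vartheta\in(0,1)$, and let $s_j=\sqrt{m_j}-2t$. Suppose that $\sqrt{\delta_j(w)}+3t\le\vartheta s_j$ for all $j$. With probability at least $1-\eta$, every minimizer $\hat\theta$ of $\sum_j\sqrt{w_j}\|y_j-X_j\theta'\|$ over $\{\theta':f(\theta')\le f(\theta)\}$ satisfies*
$$\sum_j\sqrt{w_j}\,s_j\|S_j(\hat\theta-\theta)\|\le\frac{2\vartheta}{1-\vartheta^2}\sum_j\sqrt{w_j}\,\|e_j\|.$$

## 3 Examples

All examples use the multi-task model. Note that every closed convex cone is a descent cone, namely that of its distance function at the origin.

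**The error terms are needed.** Take $d=m=1$ and $C=\mathbb R^J$. Recovery is certain, while $\omega=\mathbb E\max_j|h_j|-1$ has order $\sqrt{\log J}$. So the tolerance in Theorem 1 has the right order.

For Theorem 2, take $d=J$ large and let $C$ be the nonnegative orthant, so that $\delta_*=dJ/2$. By Wendel's theorem [18], task $j$ succeeds with probability $\mathbb P(\mathrm{Bin}(d-1,\frac12)<m_j)$, independently of the others. If all tasks succeed together with probability at least $1/2$, then every $m_j\ge d/2$. Moreover, at least half of the tasks must fail with probability at most $2/J$, and these need $d/2+\Omega(\sqrt{d\log J})$ samples each. Hence $\sqrt{N_*}-\sqrt{\delta_*}=\Omega(\sqrt{J\log J})$, which matches Theorem 2(b).

**Equal allocation can be far from optimal.** Let $C$ consist of the matrices with columns $(s,z_j)\in\mathbb R\times\mathbb R^{d-1}$, where $s$ is shared and $\|z_j\|\le s$. Recovery succeeds exactly when the kernel of some task meets the cone $\{\|z\|\le s\}$ only at zero. That cone has statistical dimension $d/2$. For $d\gg\log J$, an equal split therefore needs about $dJ/2$ samples, whereas about $d/2$ samples from one task suffice. In particular, the region of sufficient sample sizes need not be convex.

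**Scores of the trace norm.** Let $P=I-UU^T$ and $P'=I-VV^T$. The directional derivative of the trace norm at $\theta$ is
$$D(\Delta)=\langle UV^T,\Delta\rangle+\|P\Delta P'\|_*, \tag{3}$$
and $C=\{D\le0\}$. This cone is preserved when the same element of $O(r)$ acts on the ranges of $U$ and $V$. It is also preserved by orthogonal maps of the range of $P'$.

It follows that $\mathbb E(\Pi_CH)^T(\Pi_CH)=aVV^T+bP'$ for some $a,b\ge0$ with $ar+b(J-r)=\delta(C)$. With unit weights, the scores are therefore
$$\delta_j=a\ell_j+b(1-\ell_j).$$
Since $\delta(C)=O(r(d+J))$ [2], we get $\delta_j=O(\mu r(1+d/J))$ for $J\ge2r$. With $\mathcal N(0,\sigma^2)$ noise, Theorem 4 then gives, with probability $0.99$,
$$\frac1J\sum_j\|\hat\theta_j-\theta_j\|=O\left(\sigma\sqrt{\frac{\mu r(1+d/J)+\log J}{m}}\right),$$
as soon as the fraction under the root is below a small constant.

## 4 Proof sketch

Complete proofs are in the appendix. For Theorem 1, we condition on all sources but one. The directions that survive them form a cone. By the single source theory, the constraint $X_jx=0$ empties this cone at nearly the same sample size as the constraint $\langle h_j,S_jx\rangle\ge\sqrt{m_j}\|S_jx\|$. We exchange the constraints one after another and add up $J$ small error probabilities.

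Upper bounds on the margin come from points of the polar cone of $C_w$ that are close to $h$ in every block. Lower bounds come from explicit directions in $C$. These give Theorem 2(a), Corollary 1 and Theorem 3.

The main difficulty is the lower bound in Theorem 2(b). Duality supplies weights $w$, but they depend on $h$ and may range over arbitrarily many scales, which rules out a union bound. We choose reference weights relative to which each source is dominant with probability at least $1/(2J)$. By concentration, a typical $h$ lies near all $J$ of these events. Adding the corresponding $J$ certificates yields weights within a polynomial factor of the reference, and a small grid then covers them.

## 5 Conclusion

We have characterized the sample sizes at which convex programming learns from heterogeneous Gaussian sources, and identified the cheapest allocation. The results are sharp when the sources contribute more than logarithmically many samples. The optimal allocation depends on the descent cone, just as leverage scores depend on the data matrix. We do not address how to find it adaptively when nothing is known about $\theta$. For noisy labels we prove an error bound, and the exact risk remains open.

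## Appendix A. Proof of Theorem 1

### A.1 Gaussian tools

Let $\varepsilon=e^{-(t-1)^2/2}=\eta/(6J)$. A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/2}$. We use the following consequences.

- Each tail of $F-\mathbb EF$ at level $s$ has probability at most $e^{-s^2/2}$, and $\operatorname{Var}F\le1$.
- If $F\ge0$, each of the events $F>\sqrt{\mathbb EF^2}+t$ and $F<\sqrt{\mathbb EF^2}-t$ has probability at most $\varepsilon$.
- For $J$ such functions, $\mathbb E\max_j(F_j-\mathbb EF_j)\le\sqrt{2\log J}\le t-1$.
- For a Borel set $A$, $\mathbb E\operatorname{dist}(h,A)\le\sqrt{2\log(1/\mathbb P(A))}$.

In this subsection and the next, $G\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$, $h\in\mathbb R^n$ and $\zeta\in\mathbb R$ have independent standard Gaussian entries. The Gaussian width of a set is $\operatorname{wid}(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\langle h,u\rangle$.

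We need two forms of Gordon's comparison theorem [3]. First, for nonempty subsets $\mathcal U,\mathcal V$ of the unit spheres,
$$\mathbb E\inf_{u\in\mathcal U}\sup_{v\in\mathcal V}\langle Gu,v\rangle\ge\operatorname{wid}(\mathcal V)-\operatorname{wid}(\mathcal U). \tag{4}$$
The inf-sup is a 1-Lipschitz function of $G$. Second, for a finite set $\mathcal U\subset\mathbb R^n$, a function $\psi$ and a fixed $e\in\mathbb R^m$,
$$\mathbb P\big(\exists u\in\mathcal U:\|Gu-e\|+\zeta\|u\|<\psi(u)\big)\le\mathbb P\big(\exists u\in\mathcal U:\big\|\|u\|g-e\big\|-\langle h,u\rangle<\psi(u)\big). \tag{5}$$
This is the comparison of $\langle Gu,v\rangle+\zeta\|u\|$ with $\|u\|\langle g,v\rangle-\langle h,u\rangle$ over unit vectors $v$, at the thresholds $\psi(u)+\langle e,v\rangle$.

All cones below are $\sigma$-compact, so the events considered are measurable.

### A.2 One source

**Lemma 1.** *Let $K\neq\{0\}$ be a cone containing $0$, and let $p(\rho)=\mathbb P(\exists x\in K\setminus\{0\}:\langle h,x\rangle\ge\rho\|x\|)$. Then*
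$$\mathbb P(K\cap\ker G\neq\{0\})\le p(\sqrt m-2t)+\varepsilon.$$
*If $K$ is convex, this probability is also at least $p(\sqrt m+2t)-\varepsilon$.*

*Proof.* Let $\mathcal U$ be the set of unit vectors in $K$, and let $a=\operatorname{wid}(\mathcal U)\ge0$.

If $a>\sqrt m-t$, concentration gives $p(\sqrt m-2t)\ge1-\varepsilon$. Otherwise (4) gives $\mathbb E\inf_{x\in\mathcal U}\|Gx\|\ge\sqrt m-1-a\ge t-1$, so the infimum vanishes with probability at most $\varepsilon$. The first claim holds in both cases.

For the second claim, if $a<\sqrt m+t$ then $p(\sqrt m+2t)\le\varepsilon$ and there is nothing to prove. So let $a\ge\sqrt m+t$. The intersection is always nontrivial if $m=0$. The same is true if $K$ is a subspace, since then $\dim K\ge a^2>m$.

In the remaining case, $0$ is not in the relative interior of $K$. If $K\cap\ker G=\{0\}$, the two sets can therefore be separated. This gives a unit vector $v$ with $\langle G^Tv,x\rangle\le0$ on $K$. On the other hand, (4) applied to $G^T$ gives
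$$\mathbb E\inf_{\|v\|=1}\sup_{x\in\mathcal U}\langle G^Tv,x\rangle\ge a-\sqrt m\ge t.$$
Such a $v$ thus exists with probability at most $\varepsilon$. ∎

### A.3 Many sources

For $\rho\in\mathbb R^J$, let $\mathcal E(\rho)$ be the event that some $x\in C\setminus\{0\}$ satisfies
$$\langle h_j,S_jx\rangle\ge\rho_j\|S_jx\|\quad\text{for all }j. \tag{6}$$
Square roots and scalar shifts of vectors are taken coordinatewise.

**Lemma 2.** *For any $\sigma$-compact convex cone $C$ containing $0$,*
$$\mathbb P\big(\mathcal E(\sqrt m+2t)\big)-J\varepsilon\le\mathbb P(C\cap\ker X\ne\{0\})\le\mathbb P\big(\mathcal E(\sqrt m-2t)\big)+J\varepsilon.$$

*Proof.* Write $X_j=G_jS_j$ with $G_j$ standard Gaussian. Take $\rho=\sqrt m-2t$ for the upper bound and $\rho=\sqrt m+2t$ for the lower bound. For $j=1,\dots,J$ in turn, replace the constraint $G_jS_jx=0$ by the $j$th constraint in (6).

At step $j$, condition on the variables of all other sources. Let $K$ be the cone of points of $C$ that satisfy their current constraints. There are three cases.

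- If $K=\{0\}$, no nonzero solution exists before or after the replacement.
- If $S_jx=0$ for some nonzero $x\in K$, a nonzero solution exists both before and after.
- Otherwise, Lemma 1 applies to $S_jK$.

For the lower bound all $\rho_i$ are positive, so $K$ is convex, as Lemma 1 requires. Each step thus costs at most $\varepsilon$ in the required direction. ∎

The function $M$ is finite and 1-Lipschitz. Moreover,
$$\mathcal E(\sqrt m-2t)\subseteq\{M\ge-2t\},\qquad\{M>2t\}\subseteq\mathcal E(\sqrt m+2t).$$
If $\omega\le-3t$, Lemma 2 and concentration bound the failure probability by $(J+1)\varepsilon\le\eta$. If $\omega\ge3t$, they give the same bound on the success probability. This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

### B.1 Certificates and the upper bound

Let $\widetilde C=\{(S_1x,\dots,S_Jx):x\in C\}$, with polar cone $\widetilde C^\circ$. Write $\beta_j=\sqrt{w_j}$, so that $C_w^\circ=\{(u_j/\beta_j)_j:u\in\widetilde C^\circ\}$.

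For $u\in\widetilde C^\circ$ and $x\in C$,
$$\sum_j\beta_j\langle h_j,S_jx\rangle\le\sum_j\beta_j\|h_j-u_j/\beta_j\|\,\|S_jx\|. \tag{7}$$
For nonzero $x$, this inequality must hold termwise for at least one $j$ with $S_jx\ne0$. Hence
$$M(h)\le\max_j\big(\|h_j-u_j/\beta_j\|-\sqrt{m_j}\big). \tag{8}$$

Choose $(u_j/\beta_j)_j=h-\Pi_{C_w}h$, which lies in $C_w^\circ$. Each $\|(\Pi_{C_w}h)_j\|$ is 1-Lipschitz with mean at most $\sqrt{\delta_j(w)}$. Therefore
$$\omega\le\max_j\big(\sqrt{\delta_j(w)}-\sqrt{m_j}\big)+t,$$
and part (a) follows from Theorem 1.

Now take $\eta=1/3$ and round the sample sizes in (a) up to integers. This gives $\sqrt{N_*}\le\sqrt{\delta_*}+5t\sqrt J$.

### B.2 The lower bound

Keep $\eta=1/3$, and suppose that $m$ succeeds with probability at least $1/2$. By Theorem 1, $\omega<3t$. Hence $M<3t+2$ with probability greater than $1/2$. Put $\rho=\sqrt m+3t+2$.

For $\beta,\rho'\in(0,\infty)^J$, define the open set
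$$A(\beta,\rho')=\{h:\ \exists u\in\widetilde C^\circ\text{ with }\|\beta_jh_j-u_j\|<\beta_j\rho_j'\text{ for all }j\}.$$
For fixed $h$ and $\rho'$, the set of $\beta$ with $h\in A(\beta,\rho')$ is closed under addition and positive scaling.

**Step 1: weights that depend on $h$.** We claim that if $M(h)<3t+2$, then $h\in A(\beta,\rho)$ for some $\beta$. Otherwise $\widetilde C^\circ$ is disjoint from the open convex cone
$$\prod_j\{b(h_j+z):\ b>0,\ \|z\|<\rho_j\}.$$
Separation gives a vector $\tilde x\neq0$ whose inner product is nonpositive on $\widetilde C^\circ$ and nonnegative on this product. Since $\widetilde C$ is closed, the first property gives $\tilde x\in\widetilde C$. Letting all factors but the $j$th tend to zero, the second gives $\langle h_j,\tilde x_j\rangle\ge\rho_j\|\tilde x_j\|$ for each $j$. Thus $M(h)\ge3t+2$, a contradiction.

The open sets $A(\beta,\rho)$ have a countable subfamily with the same union. So finitely many of them, with weights $\beta^1,\dots,\beta^L$, cover a set of probability $p\ge1/2$. Partition this set into pieces contained in the respective $A(\beta^k,\rho)$, and let $p_k$ be their probabilities.

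**Step 2: reference weights.** We use the dual function of an assignment problem, as in [19]:
$$\Phi(\lambda)=\sum_kp_k\max_i(\log\beta_i^k-\lambda_i)+\frac pJ\sum_i\lambda_i.$$
It is unchanged when a constant is added to all coordinates of $\lambda$, and it is coercive on $\{\sum_i\lambda_i=0\}$. Hence it has a minimizer $\lambda$. Set $b_i=e^{\lambda_i}$.

Say that $j$ *dominates* $k$ if $j$ maximizes $\beta_i^k/b_i$ over $i$, with ties allowed. The one-sided derivative of $\Phi$ as $\lambda_j$ decreases is nonnegative. This says that
$$\sum_{k:\ j\text{ dominates }k}p_k\ge\frac pJ.$$
Let $A_j$ be the union of the sets $A(\beta^k,\rho)$ over these $k$. Then $\mathbb P(A_j)\ge1/(2J)$.

**Step 3: a bounded range of weights.** We have $\mathbb E\operatorname{dist}(h,A_j)\le\sqrt{2\log(2J)}$. By concentration and a union bound, with probability at least $1/2$ we have $\operatorname{dist}(h,A_j)<2t$ for all $j$.

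Fix such an $h$. For each $j$ there is an index $k(j)$, dominated by $j$, with $h\in A(\beta^{k(j)},\rho+2t)$. Rescale $\beta^{k(j)}$ so that its $j$th coordinate equals $b_j$. Its $i$th coordinate is then at most $b_i$ for every $i$. The sum $\beta$ of these $J$ vectors satisfies
$$h\in A(\beta,\rho+2t),\qquad b_i\le\beta_i\le Jb_i\ \text{ for all }i.$$

**Step 4: deterministic weights.** By Markov's inequality, $\|h\|\le2\sqrt{nJ}$ with probability at least $3/4$. So with probability at least $1/4$, this bound and the conclusion of Step 3 both hold.

Let $\kappa=1/(2\sqrt{nJ})$. Round each $\beta_i$ up to a value $\beta_i'$ in $\{b_ie^{k\kappa}:k=0,1,\dots\}$. Each coordinate has at most $2+\kappa^{-1}\log J\le4nJ$ possible values. Since $\nu=\beta_i/\beta_i'\in[1-\kappa,1]$, the certificate $u$ from Step 3 satisfies
$$\|h_i-u_i/\beta_i'\|\le\nu\|h_i-u_i/\beta_i\|+(1-\nu)\|h_i\|<\rho_i+2t+1.$$
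By the pigeonhole principle, there is one fixed $\beta'$ for which $A=A(\beta',\rho+2t+1)$ has probability at least $\frac14(4nJ)^{-J}$.

Let $w_j=(\beta_j')^2$ and $N=\sum_jm_j$. Every point of $A$ lies within $\sqrt N+(5t+3)\sqrt J$ of $C_w^\circ$. Since $\|\Pi_{C_w}h\|=\operatorname{dist}(h,C_w^\circ)$,
$$\sqrt{\delta_*}\le1+\mathbb E\operatorname{dist}(h,C_w^\circ)\le1+\sqrt N+(5t+3)\sqrt J+\sqrt{2\log4+2J\log(4nJ)}.$$
This completes the proof of part (b). ∎

## Appendix C. Proofs for multi-task learning

### C.1 Proof of Corollary 1

Let $Z=\Pi_CH$, with columns $z_j$, and let $\bar\delta=\delta(C)/J\le d$. By symmetry and the orthogonality of $Z$ and $H-Z$,
$$\mathbb E\|z_j\|^2=\bar\delta,\qquad\mathbb E\|h_j-z_j\|^2=d-\bar\delta.$$
The success claim is now Theorem 2(a) with unit weights.

Suppose that $m\le\bar\delta-W$. With probability at least $1-2J\varepsilon$, for all $j$,
$$\|h_j\|^2-\|h_j-z_j\|^2\ge\bar\delta-4t\sqrt d-t^2\ge(\sqrt m+2t)^2.$$
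On this event $Z\ne0$, and
$$2\langle h_j,z_j\rangle\ge\|z_j\|^2+(\sqrt m+2t)^2\ge2(\sqrt m+2t)\|z_j\|.$$
So $\mathcal E(\sqrt m+2t)$ holds. By Lemma 2, the success probability is at most $3J\varepsilon\le\eta$. ∎

### C.2 Proof of Theorem 3

Let $\gamma=r/d$, $\alpha=1-\gamma$ and $q=d-r$. Then $\gamma q=\alpha r$ and $m_0=r+\alpha r$. For fixed vectors $a_j\in\mathbb R^r$ of norm at most one, define
$$\xi_j=UU^Th_j+\gamma Ph_j-\alpha\sqrt r\,Ua_j.$$
The norm $\|\xi_j\|$ is 1-Lipschitz in $H$, and
$$\mathbb E\|\xi_j\|^2\le r+\gamma^2q+\alpha^2r=m_0.$$

**Part (a).** We use a weighted form of the certificate in [2]. Choose positive numbers $\beta_j\ge\sqrt{\ell_j}$. Let $B=\operatorname{diag}(\beta)$ and $a_j=v_j/\beta_j$, and set
$$\tau=\max(\|PHB\|,\sqrt r),\qquad u=\alpha(\tau UV^T+PHBP').$$
By (3), $\langle u,\Delta\rangle\le\alpha\tau D(\Delta)$ for every $\Delta$. Hence $u\in C^\circ$. Its columns satisfy
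$$h_j-u_j/\beta_j=\xi_j-\alpha(\tau-\sqrt r)Ua_j+\alpha PHBVa_j.$$

Chevet's inequality in Gordon's form [3] gives $\mathbb E\|PHB\|\le\|B\|_F+\sqrt d\|B\|$. This norm is $\|B\|$-Lipschitz in $H$, and $\|B\|_F\ge\sqrt r$. Therefore
$$\mathbb E(\tau-\sqrt r)\le\|B\|_F-\sqrt r+(\sqrt d+1)\|B\|.$$
Each $\|PHBVa_j\|$ is also $\|B\|$-Lipschitz, with mean at most $\sqrt d\|B\|$.

Take expectations in (8), and then let $\beta_j\downarrow\sqrt{\ell_j}$. In the limit, $\|B\|_F=\sqrt r$ and $\|B\|=\sqrt\ell\le1$. We obtain
$$\omega\le\sqrt{m_0}+2\sqrt{d\ell}+1+2(t-1)-\sqrt m\le-3t.$$
Theorem 1 now gives part (a).

**Part (b).** Let $B=\operatorname{diag}(\sqrt{\ell_j})$ and $b=\alpha\sqrt r+3t/\sqrt r$, and consider
$$\Delta=UU^THB+\gamma PHB-bUV^T.$$

We first show that $\Delta$ is a direction of strict descent. The variable $\langle UV^T,HB\rangle$ is a centered Gaussian of variance $\sum_j\ell_j^2\le r$. The norm $\|PHB\|_F$ is 1-Lipschitz with second moment $qr$. Also $\|PHBP'\|_*\le\sqrt q\|PHB\|_F$. Hence, with probability at least $1-2\varepsilon$,
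$$D(\Delta)\le t\sqrt r-br+\gamma\sqrt q\,(\sqrt{qr}+t)\le-t\sqrt r<0,$$
where we used $\gamma q=\alpha r$ and $\gamma\sqrt q\le\sqrt r$.

We next verify (6). If $\ell_j=0$, the column $\Delta_j$ is zero and its constraint holds. Otherwise put $a_j=v_j/\sqrt{\ell_j}$. Then $\Delta_j=\sqrt{\ell_j}\,z_j$ with $z_j=\xi_j-(3t/\sqrt r)Ua_j$, and
$$\langle h_j,z_j\rangle=R_j^2-b\langle h_j,Ua_j\rangle,\qquad R_j=\big(\|U^Th_j\|^2+\gamma\|Ph_j\|^2\big)^{1/2}.$$
Here $R_j$ is 1-Lipschitz and $\mathbb ER_j^2=m_0$. With probability at least $1-3J\varepsilon$, for all these $j$,
$$R_j\ge\sqrt{m_0}-t,\qquad\langle h_j,Ua_j\rangle\le t,\qquad\|z_j\|\le\sqrt{m_0}+4t.$$
We have $b\le\sqrt{m_0}+3t$, and the hypothesis gives $\sqrt{m_0}-7t\ge\sqrt m+2t$. It follows that
$$\langle h_j,z_j\rangle\ge m_0-3t\sqrt{m_0}-3t^2\ge(\sqrt{m_0}-7t)(\sqrt{m_0}+4t)\ge(\sqrt m+2t)\|z_j\|.$$

Finally, apply Lemma 2 to the convex cone $\{D<0\}\cup\{0\}$. With probability at least $1-(4J+2)\varepsilon\ge1-\eta$, the kernel of $X$ contains a direction of strict descent. In that case $\theta$ does not solve (1). ∎

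## Appendix D. Proof of Theorem 4

Condition on the noise. Write $\beta_j=\sqrt{w_j}$, $\delta_j=\delta_j(w)$ and $a_j=a_j(x)=\|S_jx\|$, and let
$$\Psi(x)=\sum_j\beta_j\Big(\sqrt{s_j^2a_j^2+\|e_j\|^2}-(\sqrt{\delta_j}+2t)a_j\Big).$$
Let $g_j\in\mathbb R^{m_j}$ and $\zeta_j\in\mathbb R$ be independent standard Gaussians.

On a finite subset of $C$, apply (5) to one source at a time, conditioning on the others. Then let the subset increase to a dense subset of $C$. All the expressions are continuous in $x$, so
$$\begin{aligned}&\mathbb P\Big(\exists x\in C:\sum_j\beta_j\big(\|X_jx-e_j\|+\zeta_ja_j\big)<\Psi(x)\Big)\\&\quad\le\mathbb P\Big(\exists x\in C:\sum_j\beta_j\big(\|a_jg_j-e_j\|-\langle h_j,S_jx\rangle\big)<\Psi(x)\Big).\end{aligned}\tag{9}$$

Split $g_j=g_j^\parallel+g_j^\perp$ along and orthogonally to a line containing $e_j$. With probability at least $1-4J\varepsilon$, for all $j$,
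$$\|g_j^\parallel\|\le t,\qquad\|g_j^\perp\|\ge s_j,\qquad\|(\Pi_{C_w}h)_j\|\le\sqrt{\delta_j}+t.$$
The first two bounds give
$$\|a_jg_j-e_j\|\ge\sqrt{s_j^2a_j^2+\|e_j\|^2}-ta_j.$$
The third bound and (7) give $\sum_j\beta_j\langle h_j,S_jx\rangle\le\sum_j\beta_j(\sqrt{\delta_j}+t)a_j$ on $C$. So the right side of (9) is at most $4J\varepsilon$. In addition, $\max_j\zeta_j\le t$ with probability at least $1-J\varepsilon$.

Put $Q=\sum_j\beta_js_ja_j$ and $E=\sum_j\beta_j\|e_j\|$. With probability at least $1-\eta$, for all $x\in C$,
$$\sum_j\beta_j\|X_jx-e_j\|\ge\Psi(x)-t\sum_j\beta_ja_j\ge\sqrt{Q^2+E^2}-\vartheta Q.$$
The last step uses the triangle inequality in $\mathbb R^2$ and the hypothesis on $\vartheta$.

For $x=\hat\theta-\theta\in C$, the left side is at most $E$, because $\theta$ is feasible. Squaring $\sqrt{Q^2+E^2}\le E+\vartheta Q$ gives $Q\le2\vartheta E/(1-\vartheta^2)$. ∎
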